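# Conditioning from Labels: a Sard Theorem for Over-parameterized Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural feature flow, introduced by Fang, Lee, Yang and Zhang, describes the training of infinitely wide deep networks. Their convergence theorem gives no rate, and their finite-width approximation holds only for bounded times. We ask for which labels the flow can approach a global minimum slowly, and show that these labels lie in a closed null set.

Outside this set, every network that nearly fits the labels has a tangent kernel with smallest eigenvalue at least $c/(R\log R)^2$, where $R$ bounds the operator norms of its layers. This holds at all widths simultaneously, finite or infinite, for fully connected and residual networks of any depth with the usual smooth activations. The power of $R$ is optimal.

As a consequence, there is a loss threshold, independent of the width and the initialization, such that every flow either stays above it forever or converges exponentially fast. In the second case, Gradient Descent with $m$ units per layer and step size $\eta$ follows the flow for all time, with error $\tilde O(m^{-1/2})+O(\eta)$.

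## 1 Introduction

The speed at which a network fits its data is governed by the smallest eigenvalue of its tangent kernel, the Gram matrix of the gradients of its outputs. The two main theories of over-parameterization differ in how much they say about this number.

(i) In the lazy regime the kernel hardly moves. A lower bound at initialization gives a linear rate, at finite width and for all time [JGH18, DLL+19].

(ii) In the mean-field regime the features move, and the kernel may degenerate as $t\to\infty$. The general results for noiseless training say that a flow which converges has an optimal limit [CB18, NP23, FLYZ20, PPP26]. They give no rate.

Fang, Lee, Yang and Zhang [FLYZ20] developed the second theory for deep neural networks (DNNs) and residual networks (Res-Nets) by describing each unit through its values on the $N$ training samples. Their Theorem 11 shows that a convergent neural feature flow on a Res-Net minimizes the loss. Their Theorems 3 and 8 compare the flow with a finite network up to a fixed time, and they leave open how to improve the dependence on that time.

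Slow convergence does occur, even for one neuron (Proposition 1). Earlier work excludes it through conditions on the inputs or the weights. We turn to the labels:

> *For which labels can neural feature flow approach a global minimum slowly?*

The set in question is a union over an infinite-dimensional family of initial networks, so there is no evident reason for it to be small. We prove that it lies in finitely many submanifolds of $\mathbb R^N$ of dimension less than $N$. Label noise with a density, however small, avoids it almost surely.

The proof adapts two devices that [FLYZ20] use for other purposes. They initialize with an $\ell_2$-regression, which discards the part of a layer that the features do not see. We use a two-sided version to reduce any network to boundedly many units of unequal masses. They convexify the loss by absorbing masses into weights. We use this exchange to show that varying the masses costs only a logarithm, which gradient flow can afford because $\int^\infty dR/(R\log R)$ diverges.

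### 1.1 Contributions

1. We prove a quantitative Sard theorem for deep networks that is uniform in the width. For almost all labels, it bounds the kernel of every nearly interpolating network from below in terms of its norm alone (Theorems 1 and 2).
2. For these labels, every flow whose loss reaches a fixed threshold converges exponentially. We assume neither convergence nor boundedness of the weights (Theorem 3).
3. For such flows, we prove a finite-width approximation that is uniform in time, at every depth (Theorem 5).

Theorem 4 records what remains true for arbitrary labels. Theorem 6 shows that a sigmoidal Res-Net can stay above the threshold only if its output weights grow linearly in time.

### 1.2 Notations

Let $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. We write $\|\cdot\|$ for the $L^2$ norm of a function and the Hilbert–Schmidt norm of a tuple of operators. The operator $u\otimes v$ maps $w$ to $\langle v,w\rangle u$. The constants $c,C>0$ may change from line to line and never depend on the width.

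## 2 Discussions on Rates in Deep Mean-field Theory

### 2.1 Challenges at Infinite Width

At a fixed width, Sard's theorem makes the kernel invertible at every interpolator of generic labels, as used by Cooper [Coo18]. Near-critical values, and critical values at infinity, are also understood in fixed dimension [Yom83, Rab97, KOS00, DA00, Iof09]. Our volume estimate follows that tradition. Kranz, Gallon, Dereich and Jentzen [KGDJ25] deduce from it that a fixed finite network has finitely many limiting losses, and hence a loss gap.

These results do not pass to the mean-field limit. Their constants depend on the dimension, and Sard's theorem fails in Hilbert space [Kup65].

In fact our conclusion is false for a closely related model. For two-layer tanh networks with *frozen* output weights, Wang and Yang [WY26, Section 4] construct flows with loss of order $1/t$. Their labels fill an open set as the masses of three groups of neurons vary. Lemma 2 is what prevents this when all layers are trained.

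### 2.2 Comparisons of Results

Noiseless linear rates beyond the lazy regime are known under structural conditions, such as linearly independent inputs [CVB22]. They are also known when the loss is small relative to an assumed lower bound on the kernel [Cha22, BHFP26]. We derive that lower bound, and one threshold serves all networks.

Noiseless long-time fluctuation bounds rest on an assumed decay rate of the mean-field dynamics [CRBV20, PN21, GB26]. For one hidden layer, Glasgow and Bruna [GB26] obtain uniform-in-time bounds when the loss decays faster than $t^{-2}$. With slower decay, the required width can be exponential in a power of the inverse accuracy [WY26]. We show that for generic labels no rate needs to be assumed. Our comparison argument uses the accumulated residual as a clock, as [GB26] do. Unlike them, we treat only finite training sets.

The reduction in Lemma 1 is a Carathéodory argument, and we claim no novelty for it. Such arguments were used to bound the width of regularized minimizers in [JGHG22].

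## 3 Formulation

### 3.1 Discrete and Continuous Networks

Fix inputs $x^1,\dots,x^N\in\mathbb R^d$ and a depth $L\ge1$. A *network* $W$ consists of a probability space $(\Omega,p)$ of units and bounded operators $W_\ell:\mathcal H_{\ell-1}\to\mathcal H_\ell$ for $\ell\in[L+1]$. Here $\mathcal H_0=\mathbb R^d$ with inner product $x^\top x'/d$, the hidden spaces are $\mathcal H_1=\dots=\mathcal H_L=L^2(p)$, and $\mathcal H_{L+1}=\mathbb R$.

The output $f(W)\in\mathbb R^N$ is given by
$$
g_{0,n}=x^n,\qquad z_{\ell,n}=W_\ell g_{\ell-1,n},\qquad g_{\ell,n}=H_\ell(z_{1,n},\dots,z_{\ell,n}),\qquad f_n=z_{L+1,n}. \tag{3.1}
$$
The functions $H_\ell$ act pointwise and specify the architecture:
$$
\text{DNN: } H_\ell(z)=h(z_\ell),\qquad\quad \text{Res-Net: } H_\ell(z)=h_1\Big(z_1+\sum_{i=2}^{\ell}h_2(z_i)\Big).
$$

This includes the networks of [FLYZ20], whose layers have the form
$$
(W_1x)(\omega)=\frac{w_1(\omega)^\top x}{d},\qquad (W_\ell u)(\omega)=\int w_\ell(\omega',\omega)u(\omega')\,dp(\omega'),\qquad W_{L+1}u=\int w_{L+1}u\,dp .
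$$

1. For a discrete network, $p$ is uniform on $[m]$.
2. For a continuous DNN, $p=p_1\otimes\dots\otimes p_L$ is the product of the laws of the layers.
3. For a continuous Res-Net, $p$ is the law of the skip-connected paths.

We measure the size of a network by
$$
R(W)=e+\max_\ell\|W_\ell\|_{\rm op}.
$$
At the standard Gaussian initialization this is $O(1)$ with high probability, with or without the regression step.

### 3.2 Neural Feature Flow and Scaled Gradient Descent

Backward propagation reads
$$
D_{L+1,n}=1,\qquad b_{\ell,n}=W_{\ell+1}^*D_{\ell+1,n},\qquad D_{\ell,n}=\sum_{i=\ell}^L b_{i,n}\,\partial_\ell H_i(z_{1,n},\dots,z_{i,n}). \tag{3.2}
$$
The gradient of $f_n$ is $J_n=(D_{\ell,n}\otimes g_{\ell-1,n})_{\ell\in[L+1]}$. Let $J=J(W)$ be the map $U\mapsto(\langle J_n,U\rangle)_{n\in[N]}$. The *tangent kernel* is the $N\times N$ matrix $K=JJ^*$.

For labels $y\in\mathbb R^N$, let $\Phi(f)=\frac1N\sum_n\phi(f_n,y_n)$. A *flow* is a curve $(W^t)_{t\ge0}$ such that $W^t-W^0$ is $C^1$ in the Hilbert–Schmidt norm and
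$$
\dot W^t=-J(W^t)^*r^t,\qquad r^t=\nabla\Phi(f^t),\qquad f^t=f(W^t). \tag{3.3}
$$
On continuous networks this is neural feature flow. On discrete networks its Euler scheme with step $\eta$ is the scaled Gradient Descent of [FLYZ20].

When $H_\ell$ is $C^1$ with bounded gradient, dominated convergence justifies the chain rule along curves in $L^2$. With $K^t=K(W^t)$ and $\mathcal L^t=\Phi(f^t)$, we therefore have
$$
\dot f^t=-K^tr^t,\qquad \dot{\mathcal L}^t=-\|\dot W^t\|^2,\qquad \Big|\frac{d}{dt}R(W^t)\Big|\le\|\dot W^t\|\quad\text{a.e.} \tag{3.4}
$$

## 4 Analysis of DNNs and Res-Nets

### 4.1 Assumptions

Fix an o-minimal structure on the real field that contains $\exp$. "Definable" refers to this structure, and Appendix E lists the facts we use.

**Assumption 1 (Activation and Loss Functions).** Each activation $h$ is $C^1$ and definable, and the functions $h'(u)$ and $h(u)-uh'(u)$ are bounded. Each $\phi(\cdot,y_n)$ is definable, is bounded below, and has a Lipschitz derivative.

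Every bounded, definable $C^1$ activation qualifies. Indeed, $uh'(u)$ has limits at $\pm\infty$, and they must vanish when $h$ is bounded. Examples are tanh, the sigmoid, arctan and erf. Softplus and GELU also qualify. Assumption 1 is in force throughout.

**Assumption 2 (Regression Loss).** We have $\phi(u,y)=\psi(u-y)$, where $\psi$ is convex and $\psi(s)=s^2/2$ for $|s|\le s_0$, for some $s_0>0$.

This covers the square and Huber losses. The last assumption is needed only in Theorems 5 and 6.

**Assumption 3 (Initialization and Regularity).** The activations are bounded and have Lipschitz derivatives, and $\psi'$ is bounded. The initial continuous network satisfies [FLYZ20, Assumptions 3 and 4] for a DNN, or [FLYZ20, Assumption 6] for a Res-Net.

We use two consequences of it. First, neural feature flow exists and satisfies (3.1)–(3.3) at every point of $\Omega=\operatorname{supp}p$ [FLYZ20, Theorems 1 and 6]. Second, $\gamma(\omega)=1+|\omega|$ is sub-gaussian and
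$$
|w^0_1(\omega)|\le C\gamma(\omega),\qquad |w^0_\ell(\omega',\omega)|\le C\gamma(\omega)\quad(2\le\ell\le L),\qquad |w^0_{L+1}|\le C. \tag{4.1}
$$
Theorems 5 and 6 also hold for the square loss, since it agrees with a suitable Huber loss along the trajectories involved.

### 4.2 Properties of the Tangent Kernel

Let $V(R,\varepsilon,\tau)$ be the set of $v\in\mathbb R^N$ for which *some* network, on any probability space, satisfies
$$
R(W)\le R,\qquad \lambda_{\min}(K(W))\le\varepsilon^2,\qquad |f(W)-v|\le\tau .
$$

**Theorem 1 (Quantitative Sard Theorem).** There is a constant $C$, depending only on the inputs and on $H_1,\dots,H_L$, such that
$$
\operatorname{vol}\big(V(R,\varepsilon,\tau)\cap Q\big)\le C\Big(\tau+R\varepsilon\log\frac R\varepsilon\Big)
$$
for all $R\ge e$, $\varepsilon\in(0,1]$ and $\tau\ge0$, and every translate $Q$ of $[0,1]^N$.

Since a flow need not be bounded, we require a statement for all sizes at once. Define
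$$
\kappa(v)=\inf_W\ \max\Big\{|f(W)-v|,\ R(W)\log R(W)\cdot\sqrt{\lambda_{\min}(K(W))}\Big\},\qquad \Sigma=\{v:\kappa(v)=0\},
$$
where the infimum runs over all networks.

**Theorem 2 (Generic Labels Condition the Kernel).** The set $\Sigma$ is closed and is a finite union of $C^1$ submanifolds of dimension less than $N$. For $y\notin\Sigma$, every network with $|f(W)-y|<\kappa(y)$ satisfies
$$
\lambda_{\min}(K(W))\ge\frac{\kappa(y)^2}{\big(R(W)\log R(W)\big)^2}.
$$

Neither the exceptional set nor the factor $R^{-2}$ can be removed.

**Proposition 1.** Let $L=N=d=1$, $x^1=1$ and $h=\tanh$, with the square loss.

1. For $y=0$, there is a flow with $\mathcal L^t\asymp t^{-2}$.
2. For every $y\ne0$, there are networks with $f(W)=y$, arbitrarily large $R(W)$, and $K(W)=O(R(W)^{-2})$.

### 4.3 Properties of Neural Feature Flow

**Theorem 3 (No Slow Convergence).** Under Assumption 2, let $y\notin\Sigma$ and
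$$
\varepsilon_0=\frac{\min\{\kappa(y),s_0\}^2}{18N}.
$$
Suppose that a flow, of any width and from any initialization, has $\mathcal L^{t_0}\le\varepsilon_0$ at some time $t_0$. Put $R_0=R(W^{t_0})$. Then $W^t$ converges to a network $W^\infty$ with $f(W^\infty)=y$, and for all $t\ge t_0$,
$$
\lambda_{\min}(K^t)\ge\frac{N\varepsilon_0}{2R_0^3},\qquad
\mathcal L^t\le\mathcal L^{t_0}\exp\Big(-\frac{\varepsilon_0(t-t_0)}{R_0^3}\Big),\qquad
\|W^t-W^\infty\|\le2R_0^{3/2}\sqrt{\mathcal L^t/\varepsilon_0}.
$$

Thus, for almost all labels, any theorem asserting $\mathcal L^t\to0$ in this setting yields a linear rate. This applies to [FLYZ20, Theorem 11] and, with $L=1$, to the finite-sample two-layer results for smooth activations in [CB18, PPP26].

The same method gives a weaker statement for all labels and for other losses, such as the logistic loss. It makes the loss gap of [KGDJ25] uniform in the width.

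**Theorem 4 (Arbitrary Labels).** For every $y$ there is a finite set $S\subset\mathbb R$ such that every flow, of any width, has $\mathcal L^\infty:=\lim_{t\to\infty}\mathcal L^t\in S$. If $R(W^t)$ is bounded, then $\mathcal L^t-\mathcal L^\infty=O(t^{-1}\log^2t)$.

### 4.4 Approximation Using Finite Neurons

Draw $\omega_1,\dots,\omega_m$ independently from $p$. Following [FLYZ20], we compare two processes on $[m]$.

- The ideal process $\bar W^t$ has the weights of neural feature flow evaluated at these points.
- The actual process $\hat W^k$ is scaled Gradient Descent with step size $\eta$.

**Theorem 5 (Approximation for All Time).** Under Assumptions 2 and 3, let $y\notin\Sigma$, and suppose that the loss of neural feature flow reaches $\varepsilon_0$. There are $C,\mu>0$, depending only on this flow, with the following property. Let $\delta\in(0,1)$ and $\varepsilon_1\ge0$, and suppose that
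$$
\varepsilon:=\varepsilon_1+\eta+\sqrt{\frac{\log(2m/\delta)}{m}}\le\frac1C .
$$
With probability at least $1-\delta$, every actual process with $\|\hat W^0-\bar W^0\|\le\varepsilon_1$ satisfies, for all $k\ge0$,
$$
\|\hat W^k-\bar W^{k\eta}\|\le C\varepsilon,\qquad |f(\hat W^k)-f^{k\eta}|\le C\varepsilon e^{-\mu k\eta/2},\qquad \Phi(f(\hat W^k))\le Ce^{-\mu k\eta}.
$$

The regression initializations of [FLYZ20, Theorems 4 and 9] meet the condition with $\varepsilon_1=\tilde O(m^{-1/2})$. For these flows, Theorem 5 removes the dependence on the time horizon raised in their question (C). A single width and step size then reach every accuracy $\alpha$ in $O(\log(1/\alpha))$ steps.

### 4.5 Finding a Global Minimum for Res-Nets

For sigmoidal Res-Nets, the two convergence hypotheses of [FLYZ20, Theorem 11] can be replaced by a growth condition on one layer.

**Theorem 6.** Consider a Res-Net under Assumptions 2 and 3, with $h_1(+\infty)\ne h_1(-\infty)$ and nonzero, pairwise non-parallel inputs. Suppose that $w_1^0:\Omega\to\mathbb R^d$ is onto, as in [FLYZ20, Assumption 7]. Then, for all $t>0$,
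$$
\mathcal L^t\le\frac Ct\Big(1+\sup_\omega|w^t_{L+1}(\omega)|\Big).
$$
In particular, for $y\notin\Sigma$, either the conclusions of Theorems 3 and 5 hold, or $\sup_\omega|w^t_{L+1}(\omega)|\ge ct-1$ for all $t$.

## 5 Conclusions and Future Directions

For almost all labels, fitting the data keeps the tangent kernel from degenerating, however far the features have moved. A linear rate and an all-time finite-width guarantee then follow once the loss reaches one fixed level. Three questions remain.

(A) We have not shown that the flow always reaches this level. Can the linear growth in Theorem 6 occur for tanh with Gaussian initialization?

(B) The constant in Theorem 1 is not explicit. How does it grow with $N$ and $L$?

(C) Structured labels can be exceptional. For $L=1$ and $N\ge2$, one saturating tanh unit shows that labels of the form $y_n=\operatorname{sign}(u^\top x^n)\in\{\pm1\}$ lie in $\Sigma$. Which points of $\Sigma$ are slow for Gaussian initialization?

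## A Proofs of Theorems 1 and 2

We treat the outputs and the loss together. Let $\Psi:\mathbb R^N\to\mathbb R^{N'}$ be either the identity, with $N'=N$, or $\Phi$, with $N'=1$. Put
$$
\sigma(W)=\min_{|\xi|=1}\big\|J(W)^*\Psi'(f(W))^\top\xi\big\|.
$$
This is $\sqrt{\lambda_{\min}(K)}$ in the first case and the norm of the loss gradient in the second. In both cases it is determined by $f$ and $K$.

Define $V$, $\kappa$ and $\Sigma$ as in Section 4.2, with $\Psi(f)$ and $\sigma$ in place of $f$ and $\sqrt{\lambda_{\min}(K)}$. We prove both theorems for both choices, with $N'$ as the dimension. In the second case the constants also depend on $\Phi$.

### A.1 Proof of Theorem 1

**Lemma 1.** Let $M=(4NL+1)(2NL+1)$. For every network $W$ there is a network $W'$ on $[M]$, with positive masses, such that $f(W')=f(W)$, $K(W')=K(W)$ and $R(W')\le R(W)$.

Write the masses of such a network as $q_1^2,\dots,q_M^2$, with $q_j\in(0,1]$. Let $A=(A_\ell)$ be the matrices of its layers, using the orthonormal basis $\mathbf 1_{\{j\}}/q_j$ in each hidden space. Then (3.1) becomes
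$$
\tilde g_{0,n}=\frac{x^n}{\sqrt d},\qquad \tilde z_{\ell,n}=A_\ell\tilde g_{\ell-1,n},\qquad \tilde g_{\ell,n}(j)=q_jH_\ell\Big(\frac{\tilde z_{1,n}(j)}{q_j},\dots,\frac{\tilde z_{\ell,n}(j)}{q_j}\Big). \tag{A.1}
$$
These formulas make sense for all $q\in(0,\infty)^M$. They define a definable $C^1$ map $G(A,q)=\Psi(f)$, and $\sigma=\min_{|\xi|=1}\|\nabla_A(\xi^\top G)\|$.

Training does not change $q$, so $\sigma$ involves no derivatives in $q$. The next lemma controls those derivatives nonetheless.

**Lemma 2.** Let $(A,q)$ describe a network of size at most $R$. Let $\xi$ be a unit vector with $\|\nabla_A(\xi^\top G)\|\le\varepsilon$. Then, for every $j$,
$$
|\xi^\top\partial_{q_j}G|\le C\,\nu(q_j),\qquad \nu(s):=\min\{R^{2L+1},\,R\varepsilon/s\}.
$$

*Proof of Theorem 1.* By Lemma 1, the sets $V=V(R,\varepsilon,\tau)$ form a definable family. By (P2), there are definable functions $A,q,\xi$ of $(R,\varepsilon,\tau,v)$, for $v\in V$, such that $(A,q)$ describes a network of size at most $R$ and
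$$
|\xi|=1,\qquad \|\nabla_A(\xi^\top G)(A,q)\|\le\varepsilon,\qquad |u|\le\tau,\quad\text{where } u:=v-G(A,q).
$$

Fix $(R,\varepsilon,\tau)$ and a line $I$ parallel to the $i$-th axis. By (P3), $V\cap I$ consists of at most $C$ points and open intervals, and on each interval every coordinate of $A$, $q$ and $u$ is $C^1$ and monotone. This constant does not depend on $R$, $\varepsilon$, $\tau$ or $I$.

On one such interval, differentiate $v=u+G(A,q)$ in $v_i$ and take the inner product with $\xi$. Lemma 2 gives
$$
|\xi_i|\le|\partial_iu|+\varepsilon\|\partial_iA\|+C\sum_{j=1}^M\nu(q_j)\,|\partial_iq_j|.
$$
The coordinates of $u$, $A$ and $q$ are monotone, with values in $[-\tau,\tau]$, $[-R,R]$ and $(0,1]$ respectively. Moreover,
$$
\int_0^1\nu(s)\,ds=R\varepsilon\big(1+\log(R^{2L}/\varepsilon)\big).
$$
Integrating and summing over the intervals, we obtain
$$
\int_{V\cap I}|\xi_i|\,dv_i\le C\big(\tau+R\varepsilon\log(R/\varepsilon)\big).
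$$
By Fubini's theorem, the same bound holds for $\int_{V\cap Q}|\xi_i|\,dv$. Sum over $i$ and use $\sum_i|\xi_i|\ge1$. ∎

### A.2 Proof of Theorem 2

The kernel bound follows from the definition of $\kappa$. The function $\kappa$ is 1-Lipschitz, and it is definable by Lemma 1. Hence $\Sigma$ is closed and definable. By (P1), it remains to show that $\Sigma$ is null.

For $v\in\Sigma$, choose networks $W^i$, of sizes $R_i$, with $\Psi(f(W^i))\to v$ and $\sigma(W^i)R_i\log R_i\to0$.

Suppose first that $(R_i)$ has a bounded subsequence. Then $v\in\bigcap_{0<\tau<1}V(R,\tau,\tau)$ for some integer $R\ge3$. Each of these countably many intersections is null by Theorem 1.

Otherwise $R_i\to\infty$. Fix $\tau\in(0,1)$ and set
$$
V_R=V\Big(R,\frac{\tau}{R\log R},\tau\Big).
$$
The set $\{R:v\in V_R\}$ is definable and contains $R_i$ for all large $i$, so it contains a half-line. Thus every $v$ of this second kind lies in $\liminf_{R\in\mathbb N}V_R$. By Fatou's lemma and Theorem 1,
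$$
\operatorname{vol}\Big(Q\cap\liminf_{R\in\mathbb N}V_R\Big)\le\lim_{R\to\infty}C\Big(\tau+\frac{\tau}{\log R}\log\frac{R^2\log R}{\tau}\Big)=3C\tau .
$$
Since $\tau$ and $Q$ are arbitrary, $\Sigma$ is null. ∎

### A.3 Proofs of Lemmas

*Proof of Lemma 1.* Consider the constant function $1$ together with the $4NL$ functions $z_{\ell,n},g_{\ell,n},b_{\ell,n},D_{\ell,n}$, for $\ell\in[L]$ and $n\in[N]$. Choose representatives for which the pointwise relations in (3.1) and (3.2) hold everywhere.

These functions have $M$ pairwise products, squares included, and all are integrable. By (P4), some probability measure $p'$ with at most $M$ atoms gives each product the same integral as $p$. By splitting an atom into copies, we may assume that there are exactly $M$ atoms.

Restriction to the atoms is therefore an isometry from the span $E\subset L^2(p)$ of these functions into $L^2(p')$. Extend it by zero on $E^\perp$ and call it $U$, so that $U^*U$ is the projection onto $E$. On $\mathcal H_0$ and $\mathcal H_{L+1}$, let $U$ be the identity.

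Set $W'_\ell=UW_\ell U^*$. This does not increase operator norms, and
$$
W'_\ell\,Ug_{\ell-1,n}=Uz_{\ell,n},\qquad (W'_{\ell+1})^*\,UD_{\ell+1,n}=Ub_{\ell,n}.
$$
Restriction also preserves the pointwise relations. By induction, the forward and backward signals of $W'$ are the images under $U$ of those of $W$. The outputs agree, and so do the inner products that determine $K$. ∎

*Proof of Lemma 2.* The gradients $\nabla H_\ell$ are bounded. So are the functions $H_\ell(z)-z^\top\nabla H_\ell(z)$. For a DNN this is Assumption 1. For a Res-Net, with $\beta=z_1+\sum_{i=2}^\ell h_2(z_i)$, the function equals
$$
h_1(\beta)-\beta h_1'(\beta)+h_1'(\beta)\sum_{i=2}^\ell\big(h_2(z_i)-z_ih_2'(z_i)\big).
$$

Consequently, the last formula of (A.1) has bounded partial derivatives in $\tilde z$ and in $q_j$, however small $q_j$ is. A change in $q_j$ passes through at most $L$ matrices, so $|\partial_{q_j}f|\le CR^L$. Since $\sum_jq_j^2=1$, we also have $|f|\le CR^{L+1}$, and hence $|\Psi'(f)|\le CR^{L+1}$. This proves the bound $CR^{2L+1}$.

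For the other bound, we exchange mass for outgoing weight, as in [FGZZ19] and [FLYZ20, Section 5.4]. Let $P$ be the projection onto coordinate $j$ in each hidden space, and let $P=0$ on the input and output spaces. Put $T_s=\mathrm{Id}+(s-1)P$.

Replacing $q$ by $T_sq$ and $A_\ell$ by $T_sA_\ell T_s^{-1}$ multiplies every $\tilde z$ and $\tilde g$ in (A.1) by $T_s$. It therefore leaves $G$ unchanged. Differentiating at $s=1$ gives
$$
q_j\,\xi^\top\partial_{q_j}G=-\sum_{\ell=1}^{L+1}\big\langle\nabla_{A_\ell}(\xi^\top G),\,PA_\ell-A_\ell P\big\rangle .
$$
Since $P$ has rank at most one, $\|PA_\ell-A_\ell P\|\le2R$. The right side is thus at most $CR\varepsilon$ in absolute value. ∎

## B Proofs of Theorems 3 and 4

### B.1 Proof of Theorem 3

Write $\kappa=\min\{\kappa(y),s_0\}$, $u(t)=|f^t-y|$ and $R_t=R(W^t)$ for $t\ge t_0$. Recall that $R_0$ denotes $R(W^{t_0})$.

By convexity, $\psi\ge0$ and $\psi(s)\ge s_0^2/2$ for $|s|\ge s_0$. Since $\mathcal L^t\le\varepsilon_0$ for $t\ge t_0$, it follows that
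$$
u(t)\le\kappa/3,\qquad \mathcal L^t=\frac{u(t)^2}{2N},\qquad r^t=\frac{f^t-y}{N}.
$$
If $u$ vanishes at some time, the flow is constant from then on. While $u>0$, Theorem 2 gives $\|\dot W^t\|\ge\kappa u/(NR_t\log R_t)$. Together with (3.4), this yields
$$
-\dot u=\frac{N\|\dot W^t\|^2}{u}\ \ge\ \frac{\kappa\|\dot W^t\|}{R_t\log R_t}\ \ge\ \kappa\,\frac{d}{dt}\log\log R_t\quad\text{a.e.} \tag{B.1}
$$

Integrating gives $\log\log R_t\le\log\log R_0+1/3$. Since $e^{1/3}<1.4$, we obtain $R_t\le R_0^{1.4}$, and therefore $R_t\log R_t\le6R_0^{3/2}$. Theorem 2 now gives
$$
\lambda_{\min}(K^t)\ge\frac{\kappa^2}{36R_0^3}=\frac{N\varepsilon_0}{2R_0^3}.
$$
The loss bound follows from $\dot{\mathcal L}^t\le-\frac2N\lambda_{\min}(K^t)\mathcal L^t$.

Finally, (B.1) gives
$$
\int_t^\infty\|\dot W^s\|\,ds\le\frac{6R_0^{3/2}u(t)}{\kappa}=2R_0^{3/2}\sqrt{\mathcal L^t/\varepsilon_0}.
$$
So $W^t$ converges, and its limit fits $y$ because $f$ is continuous. ∎

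### B.2 Proof of Theorem 4

Use Appendix A with $\Psi=\Phi$, and let $S$ be the corresponding set $\Sigma\subset\mathbb R$. It is definable and null, hence finite.

Suppose that $\mathcal L^\infty\notin S$, so that $\kappa:=\kappa(\mathcal L^\infty)>0$. Write $R_t=R(W^t)$. For all large $t$ we have $\|\dot W^t\|R_t\log R_t\ge\kappa$, and hence
$$
\frac d{dt}\log\log R_t\le\frac{\|\dot W^t\|^2}{\kappa}.
$$
The right side is integrable by (3.4), so $R_t$ is bounded. Then $\|\dot W^t\|$ is bounded away from zero for large $t$, which contradicts that integrability.

Now suppose that $R_t\le R$ for all $t$. We may assume that $u(t)=\mathcal L^t-\mathcal L^\infty$ never vanishes. For $0<s\le u(0)$, let $\chi(s)$ be the infimum of $\sigma(W)$ over networks of size at most $R$ and loss $\mathcal L^\infty+s$.

By Lemma 1, $\chi$ is definable, so it is monotone near $0$. Since $\dot u\le-\chi(u)^2$ and $u$ stays positive, we have $\chi(0+)=0$. Thus $\chi$ is nondecreasing near $0$.

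Put $\varepsilon(s)=cs/\log(1/s)$. If $s$ is small and $\chi(s)<\varepsilon(s)$, then $V(R,\varepsilon(s),0)$ contains $(\mathcal L^\infty,\mathcal L^\infty+s]$. Theorem 1 then gives $s\le(CRc+o(1))s$, which is false for $c=1/(2CR)$ and small $s$.

Hence $(1/u)'\ge c^2/\log^2(1/u)$ at all large times. If $t$ is large and $u(t)\ge1/t$, integration over $[t/2,t]$ gives $u(t)\le2\log^2t/(c^2t)$. ∎

## C Proofs of Theorems 5 and 6

Let $\Lambda(t)=\int_0^t|r^s|\,ds$ be the accumulated residual.

**Lemma 3.** Under Assumptions 2 and 3, suppose that $\Lambda$ is bounded on $[0,T)$, where $T\le\infty$. Then the following hold at every point and for all $s,t<T$.

1. The signals $g^t,b^t,D^t$ are bounded by $C$, and (4.1) holds at time $t$.
2. Every weight satisfies $|w^t_\ell-w^s_\ell|\le C|\Lambda(t)-\Lambda(s)|$.
3. Every signal $u\in\{z,g,b,D\}$ satisfies $|u^t(\omega)-u^s(\omega)|\le C\gamma(\omega)|\Lambda(t)-\Lambda(s)|$.

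### C.1 Proof of Theorem 5

Let $t_0$ and $R_0$ be as in Theorem 3, and put $\mu=\varepsilon_0/(2R_0^3)$. That theorem and its proof give
$$
\begin{aligned}
&|f^t-y|+|r^t|\le Ce^{-\mu t} &&\text{for } t\ge0,\\
&K^t\succeq N\mu I\ \text{ and }\ |f^t-y|\le s_0/3 &&\text{for } t\ge t_0.
\end{aligned}\tag{C.1}
$$
In particular, Lemma 3 holds with $T=\infty$.

A bar denotes evaluation at $\omega_1,\dots,\omega_m$. Define $\bar J^t$ by $\bar J^t_n=(\bar D^t_{\ell,n}\otimes\bar g^t_{\ell-1,n})_\ell$, so that $\frac d{dt}\bar W^t=-(\bar J^t)^*r^t$. Let $\zeta=\sqrt{\log(2m/\delta)/m}$, which we may assume is at most $1$.

**Lemma 4.** With probability at least $1-\delta$, the following hold for all $s,t\ge0$. First,
$$
\|\bar J^t\|\le C,\qquad \|\bar J^t-\bar J^s\|+|K^t-K^s|\le C|t-s|,\qquad |\bar J^t(\bar J^t)^*-K^t|\le C\zeta .
$$
Second, every discrete network $W$ on $[m]$ with $\|W-\bar W^t\|\le1$ satisfies
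$$
|f(W)-f^t|+\|J(W)-\bar J^t\|\le C\big(\zeta+\|W-\bar W^t\|\big).
$$

*Proof of Theorem 5.* We work on this event. Put
$$
t_k=k\eta,\qquad \Delta_k=f(\hat W^k)-f^{t_k},\qquad \hat r^k=\nabla\Phi(f(\hat W^k)),\qquad E_k=\varepsilon+\|\hat W^k-\bar W^{t_k}\|.
$$
Suppose that $E_k\le c_*$, for a small constant $c_*$ to be chosen. Lemma 4 and (C.1) give
$$
|\Delta_k|\le CE_k,\qquad|\hat r^k-r^{t_k}|\le C|\Delta_k|,\qquad|\hat r^k|\le C(e^{-\mu t_k}+|\Delta_k|).
$$
The step from $\hat W^k$ to $\hat W^{k+1}$ has length at most $C\eta$. Hence $J$ is within $CE_k$ of $\bar J^{t_k}$ on the whole segment between them. Integrating along this segment,
$$
f(\hat W^{k+1})-f(\hat W^k)=-\eta\big(K^{t_k}+O(E_k)\big)\hat r^k .
$$

On $[t_k,t_{k+1}]$ we have $|r^t-r^{t_k}|\le C\eta e^{-\mu t_k}$, by (3.4) and (C.1). Therefore
$$
\begin{aligned}
\bar W^{t_{k+1}}-\bar W^{t_k}&=-\eta(\bar J^{t_k})^*r^{t_k}+O(\eta^2e^{-\mu t_k}),\\
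f^{t_{k+1}}-f^{t_k}&=-\eta K^{t_k}r^{t_k}+O(\eta^2e^{-\mu t_k}).
\end{aligned}
$$
Subtract these from the increments of the actual process and use $\eta\le E_k$. This gives
$$
E_{k+1}\le E_k+C\eta\big(|\Delta_k|+e^{-\mu t_k}E_k\big), \tag{C.2}
$$
$$
\Delta_{k+1}=\Delta_k-\eta K^{t_k}(\hat r^k-r^{t_k})+O\big(\eta E_k(e^{-\mu t_k}+|\Delta_k|)\big). \tag{C.3}
$$

If $t_k\ge t_0$ and $c_*$ is small, both outputs lie in the region where the loss is quadratic. Then $\hat r^k-r^{t_k}=\Delta_k/N$, and $|I-\eta K^{t_k}/N|\le1-\eta\mu$. Decreasing $c_*$ if necessary, (C.3) yields
$$
|\Delta_{k+1}|\le(1-\eta\mu/2)|\Delta_k|+C\eta e^{-\mu t_k}E_k. \tag{C.4}
$$
For $t_k<t_0$, (C.4) holds with $1+C\eta$ as the first factor. In that range $1\le Ce^{-\mu t_k/2}$.

Set $Z_k=E_k+e^{\mu t_k/2}|\Delta_k|$. Since $e^{\eta\mu/2}(1-\eta\mu/2)\le1$, both cases give
$$
Z_{k+1}\le\big(1+C\eta e^{-\mu t_k/2}\big)Z_k .
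$$
The product of all these factors is bounded independently of $\eta$, and $Z_0\le C\varepsilon$ by Lemma 4. Thus $Z_k\le C_1\varepsilon$ whenever $E_0,\dots,E_{k-1}\le c_*$.

If $C_1\varepsilon\le c_*$, induction gives $Z_k\le C_1\varepsilon$ for every $k$. This proves the first two bounds. The third follows from (C.1) and $\Phi(f)\le C|f-y|^2$. ∎

### C.2 Proof of Theorem 6

Let $\rho^t=\int_0^tr^s\,ds$. The output weights satisfy $\dot w_{L+1}=-\sum_nr_ng_{L,n}$, so $\frac{d}{dt}\frac12\|w_{L+1}\|^2=-r^\top f$. Convexity gives $\Phi(f)\le r^\top(f-y)$. Since the loss is nonincreasing,
$$
t\mathcal L^t\le\int_0^t\mathcal L^s\,ds\le\tfrac12\|w^0_{L+1}\|^2+|y|\,|\rho^t|. \tag{C.5}
$$

We bound $\rho^t$ using saturated units. For $u\in\mathbb R^d$ orthogonal to no input, define $\pi(u)\in\mathbb R^N$ by $\pi(u)_n=\lim_{j\to\infty}h_1(ju^\top x^n)$. Fix $t$, and choose $\omega_j\in\Omega$ with $w^0_1(\omega_j)=ju$.

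By Lemma 3, $w^s_1(\omega_j)-ju$ is bounded uniformly in $j$ and $s\le t$. Since $h_2$ is bounded, $g^s_{L,n}(\omega_j)\to\pi(u)_n$ uniformly on $[0,t]$. It follows that
$$
|\pi(u)^\top\rho^t|=\lim_{j\to\infty}\big|w^t_{L+1}(\omega_j)-w^0_{L+1}(\omega_j)\big|\le\sup|w^0_{L+1}|+\sup|w^t_{L+1}| .
$$

For each $n$, some vector $u_0$ is orthogonal to $x^n$ and to no other input. For small $s>0$, the vectors $\pi(u_0\pm sx^n)$ differ exactly in coordinate $n$, by $h_1(+\infty)-h_1(-\infty)$. Hence $|\rho^t|\le C(1+\sup|w^t_{L+1}|)$, with $C$ independent of $t$.

Substituting in (C.5) proves the inequality. If $\mathcal L^t>\varepsilon_0$ for all $t$, the inequality forces the stated linear growth. ∎

### C.3 Proofs of Lemmas

*Proof of Lemma 3.* The signals $g$ are bounded by assumption, and $D_{L+1}=1$. Suppose that $D_{\ell+1}$ is bounded. The equation
$$
\dot w_{\ell+1}(\omega',\omega)=-\sum_nr_nD_{\ell+1,n}(\omega)\,g_{\ell,n}(\omega')
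$$
gives claim 2 for layer $\ell+1$, and hence (4.1) for that layer. Then $|b_{\ell,n}|\le C\int\gamma\,dp$, and (3.2) bounds $D_\ell$. Downward induction proves claims 1 and 2.

For claim 3, subtract (3.1) at times $s$ and $t$ and induct upward in $\ell$. This uses claims 1 and 2, the Lipschitz continuity of $H_\ell$, and $\int\gamma\,dp<\infty$.

Then subtract (3.2) and induct downward. The difference of the $b_{\ell,n}$ is at most $C|\Lambda(t)-\Lambda(s)|\int\gamma^2dp$. The bound for $D_{\ell,n}$ follows because $b$ is bounded and each $\nabla H_i$ is bounded and Lipschitz. ∎

*Proof of Lemma 4.* Apply Markov's inequality to $\exp(c\sum_i\gamma(\omega_i)^2)$. This shows that $\|\bar\gamma\|\le C$ outside an event of probability $e^{-m}\le\delta/2$.

On the event $\|\bar\gamma\|\le C$, Lemma 3 shows that $\bar W^t$ and all sampled signals are bounded in norm and are Lipschitz in $\Lambda(t)$. The same is true of $f^t$ and $K^t$. This gives the first two bounds of the lemma.

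Next consider the sampling errors
$$
\bar W^t_\ell\bar g^t_{\ell-1,n}-\bar z^t_{\ell,n},\qquad(\bar W^t_{\ell+1})^*\bar D^t_{\ell+1,n}-\bar b^t_{\ell,n},\qquad\bar J^t(\bar J^t)^*-K^t, \tag{C.6}
$$
where $\bar z^t_{L+1,n}=f^t_n$. Fix $t$ and a coordinate $j$, and condition on $\omega_j$. In each of the first two errors, the diagonal term contributes at most $C\gamma(\omega_j)/m$. The remaining terms are independent and centered, with sub-gaussian norm at most $C\gamma(\omega_j)$ by Lemma 3. The output error and the third error involve only averages of bounded independent variables.

Choose $m$ times whose values of $\Lambda$ are $(C/m)$-dense in its range. Apply (P5) and a union bound over $O(m^2)$ events. Outside a further event of probability $\delta/2$, all errors (C.6) have norm at most $C\zeta$ at these times. They are Lipschitz in $\Lambda(t)$, so the bound extends to every $t$.

Finally, let $a=\|W-\bar W^t\|\le1$, and omit $t$ and $n$. We have
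$$
\|z_\ell(W)-\bar z_\ell\|\le\|W_\ell\|_{\rm op}\|g_{\ell-1}(W)-\bar g_{\ell-1}\|+C(a+\zeta).
$$
Upward induction bounds all forward errors, including the output error, by $C(a+\zeta)$.

The analogous inequality bounds $b_\ell(W)-\bar b_\ell$ in terms of $D_{\ell+1}(W)-\bar D_{\ell+1}$. Moreover,
$$
D_\ell(W)-\bar D_\ell=\sum_{i\ge\ell}\Big[\big(b_i(W)-\bar b_i\big)\,\partial_\ell H_i(z(W))+\bar b_i\,\big(\partial_\ell H_i(z(W))-\partial_\ell H_i(\bar z)\big)\Big].
$$
Each $\bar b_i$ is bounded pointwise, so downward induction bounds all backward errors by $C(a+\zeta)$. The bound on $J(W)-\bar J^t$ follows. ∎

## D Additional Results

*Proof of Proposition 1.* (1) Take one unit, so that $f=a\tanh w$. The flow is $\dot a=-f\tanh w$ and $\dot w=-fa/\cosh^2w$. It preserves the curve $a=\sinh w>0$, on which $\dot a=-a^3/(1+a^2)$ and $f=a^2/\sqrt{1+a^2}$. Hence $a\asymp t^{-1/2}$ and $\mathcal L^t\asymp t^{-2}$.

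(2) Take two units, of masses $s^{-2}$ and $1-s^{-2}$. Give the first the weights $w_1=s$ and $w_2=ys^2/\tanh s$, and give the second zero weights. Then $f=y$. As $s\to\infty$, we have $R(W)\asymp s$ and
$$
K=\frac{\tanh^2s}{s^2}+\frac{y^2s^2}{\tanh^2s\,\cosh^4s}=O(s^{-2}).\qquad∎
$$

## E Preliminary

There is an o-minimal structure that contains $\exp$ and all the activations named in Section 4.1 [Wil99]. Facts (P1)–(P3) hold in every o-minimal structure on the real field. They follow from cell decomposition and definable choice [vdD98, Chapters 3, 6 and 7].

**(P1)** Sets and functions obtained from definable ones by first-order formulas are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $\mathbb R^n$ is a finite union of $C^1$ submanifolds.

**(P2)** For a definable family $(B_a)$ of nonempty sets, there is a definable function $a\mapsto b(a)\in B_a$.

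**(P3)** Let $u$ be a definable vector-valued function on a subset of $\mathbb R^n\times\mathbb R$. There is a constant $C$ with the following property. For every $a$, the domain of $u(a,\cdot)$ splits into at most $C$ points and open intervals, and on each interval every coordinate of $u(a,\cdot)$ is $C^1$ and monotone.

**(P4)** Given $M$ integrable functions on a probability space, there are at most $M$ points and positive weights whose weighted sums reproduce all $M$ integrals [BT06].

**(P5)** If $X_1,\dots,X_m$ are independent and centered, with sub-gaussian norms at most $B$, then $\mathbb P\big(|\frac1m\sum_iX_i|\ge Bs\big)\le e^{1-cms^2}$ for all $s>0$, where $c$ is an absolute constant [Ver10, Proposition 5.10].
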